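# A random shift is not enough: the exact limit of shifted sampling for universally consistent dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense sequence translated by one random shift suffices to learn any bounded measurable function, in probability. We determine what is needed to learn the value function of a control problem. The problems have state space $[0,1)^d$, finitely many actions, bounded Borel costs, nonsingular transitions and horizon at least two. The algorithm is arbitrary, but it may query only finitely many uniformly shifted copies of a dense sequence. We show that (i) universal consistency in probability is possible if and only if the shifts satisfy a small-set expansion condition, so that one shift fails and two independent shifts succeed; (ii) almost sure universal consistency is never possible; (iii) to meet the condition, $\log_2L+\omega(1)$ random bits beyond those of the first shift are necessary and sufficient for generating $L$ binary digits of the shifts. The counterexamples are deterministic and have a single action.

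## 1 Introduction to derandomized dynamic programming

Dynamic programming on a continuous domain evaluates the Bellman equation at finitely many states and extends the result by regression. Teytaud, Gelly and Mary [TGM] asked how far the choice of these states can be derandomized without losing universal consistency. They considered three kinds of samplers:

- independent uniform points, which are universally consistent;
- points using finitely many random bits each, which are not;
- a well-distributed sequence with one uniform shift modulo 1, as in [CP76], which they propose as sufficient.

Their theorems concern one fixed regression target, and their application is stochastic dynamic programming. We show that the one-shift guarantee cannot be extended to this application by any algorithm, and we find exactly which finite families of shifts can replace it.

### 1.1 Limitations of known guarantees

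Theorem 2.4 of [TGM] asserts almost sure convergence with one shift. Its proof encloses a Borel set between two finite unions of rectangles of nearly equal measure, which requires Jordan measurability. We therefore use only the version in probability, which is reproved in equation (4) below.

Other guarantees for randomized quasi-random points, in integration [OR21] or optimization [BGK+17], also concern a fixed function. The deterministic guarantees of [CM03] need regular targets. The analyses of sampled dynamic programming in [Rus97, MS08] use independent points, with assumptions on smoothness or on the approximation space. None of these results says which derandomized samplers work for all measurable control problems.

### 1.2 Limitations of known lower bounds

The lower bound of [TGM] modifies the target on a null set, so it says nothing once each sample point is uniform. The closest results that apply to all estimators concern density estimation and regression from ergodic processes [AN98, Nob99] and from individual sequences [NMK98]. We borrow their diagonal strategy: wait until the estimator has committed to a decoy, then change the model at a finer scale. In those works, however, the adversary chooses the sampling process. Here the user chooses it, and regression is possible.

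### 1.3 Why dynamic problems are harder than regression

All points of a shifted dyadic grid share their deep binary digits. The cost can use these digits to select a thin expensive set. The transition can use the same digits to send every sample point into that set. Cost and transition are then both estimated accurately, but their composition is not.

A second shift helps if it is unlikely to share such hidden information with the first. The relevant notion turns out to be small-set expansion, in the terminology of [RS10].

### 1.4 Overview of results

We answer three questions, for a dense sequence and any horizon $H\ge2$, in the model of Definition 2.1.

- **Which shifts allow universal consistency in probability?** Exactly those for which $\mathbb P(\text{all shifts lie in }A)/\mu(A)\to0$ uniformly as the measure $\mu(A)$ tends to 0 (Theorems 2.3 and 2.5). The discrepancy of the sequence plays no role.
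- **Can finitely many shifts give almost sure universal consistency?** No (Theorem 2.3), although independent sampling does (Theorem 2.2).
- **How much randomness must be added to one shift?** A nondecreasing budget of $b(L)$ additional bits for $L$ digits can give universal consistency in probability if and only if $b(L)-\log_2L\to\infty$ (Theorem 3.1).

## 2 Mathematical elements

Let $D=[0,1)^d$, with addition modulo 1 and Lebesgue measure $\mu$. The *bits* of a point are the interleaved binary digits of its coordinates. This identifies $D$ with $\{0,1\}^{\mathbb N}$ up to null sets. A *cell of level $m$* is obtained by fixing the first $m$ bits, and $\Pi_m$ denotes averaging over these cells.

**Definition 2.1** Fix a horizon $H\in\{1,2,\dots,\infty\}$ and a discount $\gamma\in(0,1]$, with $\gamma<1$ if $H=\infty$. Put $V_{\max}=\sum_{0\le t<H}\gamma^t$.

A **problem** consists of a finite action set $\mathcal A$, Borel costs $c_a:D\to[0,1]$, and Borel Markov kernels $P_a$ that are *nonsingular*, meaning $\mu P_a\ll\mu$. Its value function is $V=V^H$ (the limit if $H=\infty$), where
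$$V^0=0,\qquad V^{t+1}=BV^t,\qquad Bf=\min_a\,(c_a+\gamma P_af).$$

A problem is **elementary** if it has one action, its cost $c$ is an indicator function, and its transition is a map $T:D\to D$ such that $\mu\circ T^{-1}$ has a bounded density.

A **design** consists of a deterministic sequence $y_1,y_2,\dots$ in $D$ and shifts $s_j=s+t_j$, $1\le j\le r$. Here $s$ is uniform, $t_1=0$, and the vector of *offsets* $(t_2,\dots,t_r)$ is independent of $s$, with an arbitrary law. Put
$$\eta(\delta)=\sup_{0<\mu(A)\le\delta}\frac{\mathbb P(s_1,\dots,s_r\in A)}{\mu(A)},\qquad \chi=\lim_{\delta\downarrow0}\eta(\delta).$$

An **algorithm** knows the design, the shifts and an independent auxiliary random variable. For each $n$, it outputs $\hat V_n\in L^1$ after finitely many adaptively chosen queries among the points $y_i+s_j$. A query at $x$ returns all the $c_a(x)$ and $P_a(x,\cdot)$ exactly. The rules of the algorithm are Borel, and need not be computable.

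The algorithm is **consistent** on a problem, in probability or almost surely, if $\|\hat V_n-V\|_1\to0$ in that sense. It is **universally consistent** if this holds on every problem.

Nonsingularity ensures that changing a problem on a null set changes $V$ only on a null set. Outputs can be clipped to $[0,V_{\max}]$, so the $L^2$ norm of [TGM] would give the same results. As in [TGM], states are not chosen by simulating trajectories.

We first record the behaviour of independent points, by a standard aggregation argument.

**Theorem 2.2** *If the queried states are independent and uniform, some algorithm is almost surely universally consistent.*

**Proof:** Put $m=\lfloor(\log_2n)/8\rfloor$, $U^0=0$ and $U^{t+1}=\min_a\Pi_m(c_a+\gamma P_aU^t)$. By nonsingularity, each $P_a$ is $L^1$-continuous on uniformly bounded sets of functions. By induction, $U^t\to V^t$ in $L^1$ as $m\to\infty$. Hence $U^{\min(H,m)}\to V$, using contraction if $H=\infty$.

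The recursion involves only the $O(4^m)$ numbers $2^m\int_Qc_a$ and $2^m\int_QP_a(x,Q')\,dx$, for cells $Q,Q'$ of level $m$. By Hoeffding's inequality and Borel–Cantelli, almost surely their Monte Carlo estimates from $n$ points are eventually all within $2^mn^{-1/3}$. Run the recursion with these estimates, clipping each iterate to $[0,V_{\max}]$. After at most $m$ steps, the uniform error is $O(m4^mn^{-1/3})\to0$. $\square$

**Theorem 2.3 (Finitely many shifts can be fooled)** *Consider any design, $H\ge2$ and $0<\epsilon<\gamma/2$. Suppose that an algorithm is consistent in probability on every elementary problem. Then there is an elementary problem, with $T$ preserving $\mu$ and $\int V\le\epsilon$, on which*

1. *almost surely, $\int\hat V_n\ge\gamma-\epsilon$ for infinitely many $n$;*
2. *$\limsup_n\mathbb P(\int\hat V_n\ge\gamma-\epsilon)\ge\chi/r$.*

*Consequently, no algorithm is almost surely consistent on all elementary problems. If $\chi>0$, none is consistent in probability on all of them.*

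**Proof:** We build a problem that depends on random *keys*, independent of the shifts and of the auxiliary variable. We then show that almost every choice of keys works. Lemma 2.4, proved below, supplies the information shared by the sample points.

*Step 1: coordinates.* Choose powers of two $K_m=2^{\kappa_m}\ge2$ with $\sum_{m\ge1}1/K_m\le\epsilon/V_{\max}$, and let $\Lambda_m=(\mathbb Z/2)^{\kappa_m}$. Split the positive integers into consecutive *windows* $W_1,W_2,\dots$ with
$$\#W_m=2^mK_m^{r-1}+1.$$

In Step 4 we choose successive disjoint blocks of bit positions $I_k=(\ell_k,L_k]$. For $k\in W_m$, we also choose a bijective recoding of the bits in $I_k$ as three binary words $(v_k,e_k,f_k)$, with $v_k\in\Lambda_m$ and $e_k\in\{0,1\}^{q_k}$. These choices do not depend on the values of the keys.

The keys are the following independent objects:

- an *endpoint* $\theta_m$, uniform in $W_m\setminus\{\min W_m\}$, for each $m$;
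- a uniformly random map $g_k:\{0,1\}^{q_k}\to\Lambda_m$, for each $k\in W_m$;
- a fair bit $\xi(i,\pi)$, for each position $i$ and finite binary word $\pi$.

The *symbols* of $x$ are $u_k(x)=v_k(x)+g_k(e_k(x))$. Its *free bits* are the bits outside the blocks and the bits of the words $e_k,f_k$; the latter are assigned distinct positions in $I_k$. For fixed keys, symbols and free bits determine $x$, and they are independent and uniform under $\mu$.

*Step 2: the problem.* In the window $W_m$, write $o=\min W_m$ and $\theta=\theta_m$. Define
$$u_o(Tx)=u_{o+1}(x)+\dots+u_\theta(x),\qquad u_\theta(Tx)=u_o(x),$$
and leave the other symbols unchanged. This acts bijectively on the symbols of each window.

The free bits are scrambled in the manner of [Owe95]. The free bit of $Tx$ at position $i$ is that of $x$ plus $\xi(i,\pi)$ modulo 2. Here $\pi$ consists of the first $\ell_k$ bits of $x$ if $i\in I_k$, and of the first $i-1$ bits of $x$ if $i$ is outside the blocks.

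Given the keys and all the symbols of $x$, each added bit depends only on earlier free bits. The free bits of $Tx$ are therefore conditionally independent and fair, and $T$ preserves $\mu$.

Let $C_m=\{u_o+\dots+u_\theta=0\}$, and let $c$ be the indicator of $\bigcup_mC_m$. Since $\mu(C_m)=1/K_m$, we have $\int V\le\epsilon$.

*Step 3: the decoys.* For $k\in W_m$ and $w\in\Lambda_m$, define a problem $(c_{k,w},T_{k,w})$ using only the blocks $I_1,\dots,I_k$. All bits after $L_k$ are treated as lying outside the blocks. Free bits and earlier windows are handled as in Step 2, with the same keys. In $W_m$, the only symbol changed is
$$u_o(T_{k,w}x)=u_{o+1}(x)+\dots+u_k(x)+w.$$
The cost $c_{k,w}$ is the indicator of $C_1\cup\dots\cup C_{m-1}\cup\{u_o+\dots+u_k=w\}$.

By the argument of Step 2, $T_{k,w}$ maps $\mu$ to the uniform law on $\{u_o+\dots+u_k=w\}$. The decoy is thus elementary. Moreover $c_{k,w}\circ T_{k,w}=1$ almost everywhere, so its value function is at least $\gamma$ almost everywhere.

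*Step 4: choice of the blocks.* Start from $\ell_1=0$, $n_0=0$, $N_0=1$. For $k=1,2,\dots$, with $k\in W_m$, proceed as follows.

- Choose $q_k$ with $2^{q_k}\ge2^{k+1}(rN_{k-1})^2$.
- Apply Lemma 2.4 with $N=N_{k-1}$, $\ell=\ell_k$, $q=\kappa_m+q_k$ and $\alpha=2^{-k}$. This gives $L_k$ and a map $\varphi_k$, which we write as $(v_k,e_k)$. Its fibres have equal sizes, so it extends to a bijective recoding $(v_k,e_k,f_k)$. The decoys of index $k$ are now defined.
- Given $n_k$ and $N_k$, put $S_k=\{y_i+s_j:i\le N_k,\ j\le r\}$. Say that the algorithm *answers high at stage $k$* if it computes $\hat V_{n_k}$ by querying only $S_k$, and $\int\hat V_{n_k}\ge\gamma-\epsilon$. Choose $n_k>n_{k-1}$, and then $N_k\ge N_{k-1}$, so that for each $w$ this happens on the decoy $(k,w)$ with probability at least $1-2^{-k}/K_m$. The probability includes the keys. The choice is possible by consistency and dominated convergence.
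- Choose $\ell_{k+1}\ge L_k$ so that, with probability at least $1-2^{-k}$, distinct points of $S_k$ differ within their first $\ell_{k+1}$ bits. In that case we call $S_k$ *separated*.

*Step 5: the problem resembles a decoy.* For $k\in W_m$, let $\Gamma_k$ be the event that

- $k<\theta_m$, and $u_{k+1}+\dots+u_{\theta_m}$ takes a single value $w$ on $S_k$;
- $S_k$ is separated and misses every $C_{m'}$ with $m'>m$.

We claim that, on the problem $(c,T)$,
$$\mathbb P(\Gamma_k\text{ holds and the algorithm does not answer high at stage }k)\le2^{1-k}.\tag{1}$$

Let $\mathcal F$ be the $\sigma$-field generated by the shifts, the auxiliary variable, all endpoints, the maps $g_1,\dots,g_k$, the bits $\xi(i,\cdot)$ for $i\le\ell_{k+1}$, and the values $g_{k'}(e_{k'}(x))$ for $k'>k$ and $x\in S_k$. It determines $\Gamma_k$, the value $w$, and all symbols of $x$ and $Tx$ for $x\in S_k$.

Condition on $\mathcal F$ and suppose that $\Gamma_k$ holds. For $x\in S_k$, the definitions give $c(x)=c_{k,w}(x)$, and the first $\ell_{k+1}$ bits of $Tx$ and $T_{k,w}x$ agree. These quantities are $\mathcal F$-measurable. It remains to compare the later bits, jointly over the distinct points $x\in S_k$.

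- For $T_{k,w}$, they are independent and fair. Indeed, by separation, they use distinct unrevealed bits $\xi(i,\pi)$.
- For $T$, the later free bits are independent and fair for the same reason. The remaining words are
$$v_{k'}(Tx)=u_{k'}(Tx)+g_{k'}(e_{k'}(Tx)),\qquad k'>k.$$
Say that a *collision* occurs at $k'$ if two of the words $e_{k'}(Tx)$ coincide, or if one of them equals some $e_{k'}(x')$ with $x'\in S_k$. This has probability at most $2(\#S_k)^22^{-q_{k'}}\le2^{-k'}$. Given free bits with no collision at any $k'>k$, the words $v_{k'}(Tx)$ use distinct unrevealed values of the maps $g_{k'}$. They are then independent and uniform.

The two conditional laws of the answers on $S_k$ are therefore within $\sum_{k'>k}2^{-k'}=2^{-k}$ in total variation. Whether the algorithm answers high depends only on these answers, the shifts and the auxiliary variable. The failure probabilities of the $K_m$ decoys sum to at most $2^{-k}$, which proves (1).

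*Step 6: conclusion.* For $k\in W_m$, let $\Delta_k$ be the event that $k<\theta_m$ and that $u_{k+1}+\dots+u_{\theta_m}$ takes the same value at $s_1,\dots,s_r$. By Borel–Cantelli, almost surely:

- for all large $k'$, we have $\varphi_{k'}(y_i+s_j)=\varphi_{k'}(s_j)$ whenever $i\le N_{k'-1}$ and $j\le r$;
- for all large $m$, no $s_j$ lies in $C_m$;
- for all large $k$, the set $S_k$ is separated.

For large $k$, each point $y_i+s_j$ with $i\le N_k$ thus has the same symbols of index greater than $k$ as $s_j$, and $\Delta_k$ implies $\Gamma_k$. With (1), we obtain:
$$\text{almost surely, for all large }k,\ \Delta_k\text{ implies a high answer at stage }k.\tag{2}$$

For assertion 1, consider the vectors
$$X_k=\Big(\sum_{i=o}^k\big(u_i(s_j)-u_i(s_1)\big)\Big)_{2\le j\le r}\in\Lambda_m^{r-1},\qquad k\in W_m.$$
They are independent of $\theta_m$, and $\Delta_k$ holds if $k<\theta_m$ and $X_k=X_{\theta_m}$. At most $K_m^{r-1}$ indices of $W_m$ are first visits of $X$ to a value. So, with probability at least $1-2^{-m}$, some $\Delta_k$ with $k\in W_m$ holds. By Borel–Cantelli, (2) and Fubini's theorem, assertion 1 holds for almost all keys.

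For assertion 2, fix keys for which assertion 1 and (2) hold almost surely. The event $\Delta_{\theta_m-1}$ holds whenever $\varphi_{\theta_m}(s_1)=\dots=\varphi_{\theta_m}(s_r)$. This has probability at least $\chi/r-2^{-\theta_m}$. By (2), the algorithm answers high at stage $\theta_m-1$ with probability at least $\chi/r-o(1)$.

Finally, a high answer has $L^1$ error at least $\gamma-2\epsilon>0$, which gives the two consequences. $\square$

We now prove the lemma. It combines averaging over a large box of translations with correlated sampling [Bro97, KT02, Hol07].

**Lemma 2.4 (Shifted points share a hidden label)** *Given a design, integers $N,q\ge1$ and $\ell\ge0$, and $\alpha>0$, there are $L$ and a map $\varphi:D\to\{0,1\}^q$ such that*

- *$\varphi$ depends only on the bits $\ell+1,\dots,L$, and is uniformly distributed under $\mu$;*
- *with probability at least $1-\alpha$, $\varphi(y_i+s_j)=\varphi(s_j)$ for all $i\le N$ and $j\le r$;*
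- *with probability at least $\chi/r-\alpha$, $\varphi(s_1)=\dots=\varphi(s_r)$.*

**Proof:** Take a small $\beta>0$ and an integer $M\ge1/\beta$. Let $\zeta=g+\sum_{i\le N}k_iy_i$, where $g$ is uniform in $(2^{-\ell}\mathbb Z/\mathbb Z)^d$ and the $k_i$ are uniform in $\{1,\dots,M\}$, all independent. Choose $A$ with
$$0<\mu(A)\le\beta2^{-d\ell}M^{-N},\qquad\mathbb P(s_1,\dots,s_r\in A)\ge(\chi-\beta)\mu(A).$$

The function $p(x)=\mathbb E\,1_A(x+\zeta)/\mu(A)$ is a probability density that does not depend on the first $\ell$ bits of $x$. It satisfies
$$\mu(p>0)\le\beta,\qquad\|p(\cdot+y_i)-p\|_1\le2\beta\quad(i\le N),\qquad\mathbb E\int\min_jp(x+t_j)\,dx\ge\chi-\beta.\tag{3}$$
The last inequality holds because a minimum of averages is at least the average of the minima.

Draw independent uniform triples $(z_m,h_m,\lambda_m)$ in $D\times[0,1/\mu(A)]\times\{0,1\}^q$. Let $J(x)$ be the first $m$ with $h_m<p(x+z_m)$, and put $\psi(x)=\lambda_{J(x)}$. For fixed points $x_1,\dots,x_k$, consider the first triple accepted by at least one of them. This shows that
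$$\mathbb P\big(J(x_1)=\dots=J(x_k)\big)=\frac{\int\min_jp(x_j+z)\,dz}{\int\max_jp(x_j+z)\,dz}.$$
The denominator lies in $[1,k]$. By (3), averaging over the triples as well:

- the labels $\psi(s_1),\dots,\psi(s_r)$ agree with probability at least $(\chi-\beta)/r$;
- some $\psi(y_i+s_j)$ differs from $\psi(s_j)$ with probability at most $2Nr\beta$;
- two independent uniform points have the same $J$ with probability at most $\mu(p>0)\le\beta$, so $\mathbb E(\mu(\psi=w)-2^{-q})^2\le\beta$ for each word $w$.

Given the triples, let $X$ be the probability in the first item. Let $Z$ be the probability in the second item plus $\sum_w|\mu(\psi=w)-2^{-q}|$. Then $\mathbb EZ\le\beta':=2Nr\beta+2^q\sqrt\beta$. We can therefore fix triples, with $J$ finite almost everywhere, such that
$$X-Z/\sqrt{\beta'}\ge\chi/r-\beta-\sqrt{\beta'}.$$
Since $X\le1$, this gives $X\ge\chi/r-o(1)$ and $Z=o(1)$ as $\beta\to0$.

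Modify $\psi$ on a set of measure at most $\beta$ so that it depends only on the bits $\ell+1,\dots,L$, for some $L\ge\ell+q$. Then reassign surplus bit patterns to make all fibres equal. The resulting map $\varphi$ differs from $\psi$ on a set of measure at most $Z+2\beta$. Each of the $(N+1)r$ points in the statement is uniform, so the probabilities change by $o(1)$. A small enough $\beta$ gives the lemma. $\square$

The failure in Theorem 2.3 is not inherited from regression. By Jessen's theorem [Jes34], an instance of reverse martingale convergence, the averages of an integrable function over the grids $s+2^{-n}\mathbb Z^d$ converge almost surely to its integral. Applying this to $|f-g|$, for dyadic step functions $g$, shows that piecewise constant interpolation on these grids learns every bounded $f$ almost surely. Theorem 2.3 applies to this design too.

We now show that $\chi>0$ is the only obstruction to consistency in probability. The algorithm is fitted value iteration at the finest resolution on which all shifted samples agree about the law of the next state. Choosing a resolution by comparing estimates is in the spirit of [Lep90]. Choosing the finest histogram that passes a test also appears in [NMK98], where the test uses a known variation bound.

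**Theorem 2.5 (Expanding shifts are enough)** *If $(y_i)$ is dense and $\chi=0$, some algorithm is universally consistent in probability, for every horizon.*

**Proof:** Let $NN_n(x)$ be the point of $\{y_1,\dots,y_n\}$ nearest to $x$ on the torus, with ties broken by index. Put $R^s(x)=s+NN_n(x-s)$. If $x$ and $s$ are independent and uniform, the displacement $R^s(x)-x$ is independent of $x$. It tends uniformly to 0, by density. Hence $R^s(x)$ is uniform and, by continuity of translations in $L^1$,
$$\mathbb E\|f\circ R^s-f\|_1\to0\quad\text{for every bounded Borel }f.\tag{4}$$

Let $\bar P$ be the average of the kernels $P_a$. Put $\nu=\mu\bar P$ and
$$\nu^s(F)=\int\bar P(R^s(x),F)\,dx.$$
Then $\nu\ll\mu$ and $\mathbb E\nu^s=\nu$. By (4), $\nu^s(F)\to\nu(F)$ in probability for each Borel set $F$.

The algorithm queries the points $y_i+s_j$ for $i\le n$ and $j\le r$. It selects the largest level $\tau\in\{0,\dots,n\}$ such that
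$$\sum_{j=2}^r\ \sum_{Q\text{ of level }\tau}|\nu^{s_j}(Q)-\nu^{s_1}(Q)|\le\frac1{\tau+1}.\tag{5}$$
Level 0 always qualifies, and each fixed level qualifies with probability tending to 1. Thus $\tau\to\infty$ in probability. The algorithm computes
$$\hat V^0=0,\qquad\hat V^{t+1}=\Pi_\tau\big((B\hat V^t)\circ R^{s_1}\big),$$
and outputs $\hat V^{\min(H,n)}$. This uses only the queried data.

We prove $\mathbb E\|\hat V^t-V^t\|_1\to0$ by induction on $t$.

- Since $|Bf-Bg|\le\#\mathcal A\cdot\bar P|f-g|$, we have
$$\|\hat V^{t+1}-V^{t+1}\|_1\le\#\mathcal A\int|\hat V^t-V^t|\,d\nu^{s_1}+\|V^{t+1}\circ R^{s_1}-V^{t+1}\|_1+\|\Pi_\tau V^{t+1}-V^{t+1}\|_1.$$
The last two terms tend to 0 in expectation.
- Fix $m$ and $K\ge1$, and put $g=\Pi_mV^t$. Let $F_K$ be the union of the cells $Q$ of level $\tau$ with $\nu^{s_1}(Q)>K\mu(Q)$. When $\tau\ge m$, the function $|\hat V^t-g|\le t$ is constant on cells of level $\tau$. Therefore
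$$\int|\hat V^t-V^t|\,d\nu^{s_1}\le K\|\hat V^t-g\|_1+t\,\nu^{s_1}(F_K)+\int|g-V^t|\,d\nu^{s_1}.$$
- By the induction hypothesis, the upper limit of the expectation of the left side is at most
$$K\|V^t-g\|_1+t\limsup_n\mathbb E\,\nu^{s_1}(F_K)+\int|g-V^t|\,d\nu.$$
The first and third terms vanish as $m\to\infty$, because $\nu\ll\mu$. The second then vanishes as $K\to\infty$, by Lemma 2.6 below and $\chi=0$.

This settles finite horizons. If $H=\infty$, both recursions are $\gamma$-contractions for the uniform norm. For $n\ge t$, the functions $\hat V^n$ and $V$ are then within $\gamma^t/(1-\gamma)$ of $\hat V^t$ and $V^t$ respectively, and we let $t\to\infty$. $\square$

**Lemma 2.6 (Agreement prevents concentration)** *In the notation above, put $\delta=K^{-1/3}$ and $\rho(u)=\sup\{\nu(F):\mu(F)\le u\}$. For all $n$ and $K\ge1$,*
$$\mathbb E\,\nu^{s_1}(F_K)\le\mathbb E\frac2{\tau+1}+4\big(\eta(\delta)+\delta+\rho(2\delta)\big).$$

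**Proof:** Let $G^s$ be the union of the cells $Q$, of any level, with $\nu^s(Q)>K\mu(Q)/2$. The maximal such cells are disjoint, so $\mu(G^s)\le2/K$. Put $G=\bigcap_jG^{s_j}$.

Consider the maximal cells among those of level at most $\tau$ with $\nu^{s_1}(Q)>K\mu(Q)$. They are disjoint and cover $F_K$. Comparison with the parent cell gives $\nu^{s_1}(Q)\le2K\mu(Q)$ for each of them. By (5), those with $\nu^{s_j}(Q)\le\nu^{s_1}(Q)/2$ for some $j$ have total $\nu^{s_1}$-mass at most $2/(\tau+1)$. The others lie in $G$. Hence
$$\nu^{s_1}(F_K)\le\frac2{\tau+1}+2K\mu(G).\tag{6}$$

Let $p(x)=\mu\{s:x\in G^s\}$, so that $\int p\le2/K$. The deterministic set $Z=\{p>\delta\}$ has measure at most $2\delta^2$.

- For $x\notin Z$, the definition of $\eta$ gives $\mathbb P(x\in G)\le\eta(\delta)p(x)$. Thus $\mathbb E\mu(G\setminus Z)\le2\eta(\delta)/K$.
- Let $Z^*$ be the union of the cells with $\mu(Z\cap Q)>\delta\mu(Q)$. Then $\mu(Z^*)\le\mu(Z)/\delta\le2\delta$. Each maximal cell in the definition of $G^{s_1}$ either satisfies $\mu(Z\cap Q)\le\delta\mu(Q)$ or lies in $Z^*$. It also satisfies $\mu(Q)\le2\nu^{s_1}(Q)/K$. Therefore
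$$\mu(G\cap Z)\le\frac{2\delta}K+\frac2K\nu^{s_1}(Z^*).$$
Since $Z^*$ is deterministic, $\mathbb E\nu^{s_1}(Z^*)=\nu(Z^*)\le\rho(2\delta)$.

Inserting both bounds in (6) proves the lemma. $\square$

## 3 Application: a second shift with few random bits

By Theorems 2.3 and 2.5, for a dense sequence and $H\ge2$, universal consistency in probability is possible exactly when $\chi=0$. We now evaluate this condition.

### 3.1 Some families of shifts

- **One shift** has $\chi=1$, and fails. Adding finitely many random bits per point does not help. All possible unshifted points can be listed in a single sequence, and the bits become auxiliary randomness.
- **Two independent shifts** have $\eta(\delta)=\delta$, and succeed. The same two shifts serve all time steps, even for an infinite discounted horizon.
- **An almost entirely random offset can fail.** Let the digits of $t_2$ be independent and fair, except for zeros at the positions $2^k+1,\dots,2^k+k$, for every $k$. Let $A$ be the set where the fractional part of $2^{2^k}x^{(1)}$ is below $\delta$, with $x^{(1)}$ the first coordinate. Then $\mathbb P(s_2\in A\mid s_1\in A)\ge1-2^{-k}/\delta$, so $\chi=1$.

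### 3.2 The exact number of additional bits

Let $b:\mathbb N\to\mathbb N$ be nondecreasing. The offsets *fit the budget* $b$ if, for every $L$, the vector $(t_2,\dots,t_r)$ truncated to $L$ binary digits per coordinate is supported on at most $2^{b(L)}$ values. This holds in particular when these digits are generated from $b(L)$ random bits.

The next result is a small-set analogue, at all scales simultaneously, of the fact that abelian Cayley expanders need logarithmically many generators and that random generators suffice [AR94].

**Theorem 3.1 (The threshold is $\log_2L$)** *There is a finite family of shifts with $\chi=0$ whose offsets fit the budget $b$ if and only if $b(L)-\log_2L\to\infty$. In that case two shifts suffice, with the first $L$ digits of $t_2$ generated from $b(L)$ fair bits.*

**Proof:** *Necessity.* Suppose that $2^{b(L)}\le CL$ for infinitely many $L$, and take such an $L$ large. Put $M=2r(d+1)$ and $m=\lfloor L/(2r\log_2M)\rfloor$. Select the $m$ most probable truncations of the offset vector, or all of them if there are fewer. Their total probability is at least $\min(1,m/(CL))\ge c_0$, where $c_0>0$ does not depend on $L$.

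The selected vectors have at most $mr$ components $z_i\in D$ altogether. Let $p$ be the density of $U+\sum_ik_iz_i$, where $U$ is uniform on $[0,M2^{-L})^d$ and the $k_i$ are uniform in $\{1,\dots,M\}$, all independent. Then
$$\mu(p>0)\le M^{mr+d}2^{-dL}\le M^d2^{-L/2}.$$

If the truncation is a selected one, each offset is some $z_i$ plus an element of $[0,2^{-L})^d$. Translation by this offset moves the law with density $p$ by at most $(d+1)/M$ in total variation. In that case $\int\min_jp(x+t_j)\,dx\ge1/2$. Integrating over level sets gives
$$\int_0^\infty\mathbb P\big(s_1,\dots,s_r\in\{p>\lambda\}\big)\,d\lambda\ \ge\ \frac{c_0}2\ =\ \frac{c_0}2\int_0^\infty\mu(p>\lambda)\,d\lambda.$$
Hence $\eta(M^d2^{-L/2})\ge c_0/2$ for infinitely many $L$, and $\chi>0$.

*Sufficiency.* Draw a table of independent uniform entries $\zeta(L,v)\in\{0,1\}^d$, indexed by $L\ge1$ and $v\in\{0,1\}^{b(L)}$. For a fixed table, let $\sigma$ be the law of
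$$t_2=\sum_{L\ge1}2^{-L}\zeta(L,\omega_1\dots\omega_{b(L)}),$$
where the $\omega_i$ are independent fair bits. For almost every table, this is almost surely the standard binary expansion of $t_2$, so the budget is respected.

Take $h\in\mathbb Z^d$ with $4^L\le\|h\|_\infty<4^{L+1}$. The Fourier coefficient $\hat\sigma(h)$ is the average of the $2^{b(L)}$ numbers
$$Z_v=\mathbb E_\omega\big[e^{2\pi i\,h\cdot t_2}\mid\omega_1\dots\omega_{b(L)}=v\big].$$
Condition on the table entries of level at most $L$. The $Z_v$ are then independent and bounded by 1. Their means have modulus $|\int_De^{2\pi i\,2^{-L}h\cdot x}dx|\le2^{-L}$. For $\alpha>0$, Hoeffding's inequality gives
$$\mathbb P\big(|\hat\sigma(h)|>2^{-L}+\alpha\big)\le4\exp\big(-\alpha^22^{b(L)}/4\big).$$

There are $O(4^{dL})$ such frequencies, and $2^{b(L)}/L\to\infty$, so these probabilities are summable over $h$. We can therefore fix a table for which $\hat\sigma(h)\to0$ as $\|h\|_\infty\to\infty$. For every $\alpha>0$, Parseval's identity gives
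$$\mathbb P(s_1,s_2\in A)\le\sum_h|\hat1_A(h)|^2|\hat\sigma(h)|\le\alpha\mu(A)+\#\{h:|\hat\sigma(h)|>\alpha\}\,\mu(A)^2.$$
Thus $\chi\le\alpha$ for every $\alpha>0$. $\square$

## 4 Conclusion

For finitely many shifts of a dense sequence, nonsingular problems with finitely many actions, and any horizon of at least two, the limit of derandomization is as follows:

- one shift gives universal consistency in probability for regression, but not for dynamic programming, whatever the algorithm;
- the exact requirement is small-set expansion, which a second shift can provide with $\log_2L+\omega(1)$ additional bits for $L$ digits, and no fewer;
- almost sure universal consistency cannot be reached with finitely many shifts.

The counterexamples use very irregular transitions, and decoys whose density bounds grow from one window to the next. They do not rule out one shift for smooth dynamics or under a known density bound, and they do not cover samplers that follow simulated trajectories. The positive result gives no convergence rate, and the table in Theorem 3.1 is obtained by the probabilistic method.
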